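\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,times}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{mydef}{Definition}

\newcommand{\tree}{\mathbb{T}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{When can we reconstruct the ancestral liability?\\ Exact conditions for the threshold model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The threshold model explains a binary trait by the sign of a hidden Brownian motion, the liability.
On nested trees with bounded heights, the sign at the root can be reconstructed exactly when the big bang condition holds.
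We ask whether the liability itself can be reconstructed, and show that the answer depends on a different quantity, the expected maximum of Brownian motion on the tree.
The species that branch off near the root determine a number $\alpha\in[0,\infty]$.
The ancestral liability, clipped to $[-\alpha,\alpha]$, has a consistent estimator, whereas two values beyond the same end of this interval give equivalent distributions.
The same method shows that, on any nested sequence of trees, the correlation between two threshold traits has a consistent estimator if and only if the expected maximum over all species diverges.
This condition fails for Kingman's coalescent and for beta coalescents.
For beta coalescents the correlation can still be learned with positive probability, but for Kingman's coalescent it cannot.
\end{abstract}

\section{Introduction}

Many traits are recorded as present or absent although their causes are quantitative.
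The threshold model describes such a trait through a liability that evolves along the phylogeny as a Brownian motion (BM) and whose sign is the observed state \citep{felsenstein2012}.
The liabilities are often what one wants to know.
They are estimated at ancestral nodes \citep{revell2014}, and their correlation is used to measure whether two binary traits evolve together \citep{felsenstein2012,cybis2015,zhang2021}.

Since related species are not independent, sampling more of them need not make such estimates converge.
For the ancestral state, the situation is well understood.
\citet{ane2008} proved that the maximum likelihood estimator under the BM model is consistent exactly when $\mb 1^\top\mb V_n^{-1}\mb 1\to\infty$, where $\mb V_n$ is the matrix of times of shared ancestry.
\citet{fan2018} identified the big bang condition as the criterion for discrete Markov models.
\citet{ho2022} showed that the two conditions agree on nested trees with bounded heights, and that they also decide whether the sign of the ancestral liability can be reconstructed.
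\citet{vu2022} extended the criterion to other diffusions.

These results suggest that thresholding costs nothing in the limit, but for the threshold model they concern only the sign.
They do not say whether binary data can reveal how far the ancestor was from the threshold, or how two liabilities are correlated.
There are reasons for caution.
\citet{maddison2015} stressed that a large phylogeny may contain few independent changes of a binary character.
\citet{weng2017} proved that the common correlation of an exchangeable Gaussian sequence cannot be estimated consistently from its signs.
We know of no published necessary and sufficient condition for either question.

In this paper, we give one for each.
Both are stated in terms of the expected maximum of the BM over a set of species, and neither is equivalent to the big bang condition.
For the ancestral liability, we find the interval of values that the data can resolve (Theorem \ref{thm:liability}).
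For the correlation, there is an obvious obstruction, namely that a trait may show no variation at all.
We prove that a consistent estimator exists whenever the probability of this event vanishes (Theorem \ref{thm:correlation}).
We then ask whether the correlation can at least be learned from favourable data sets, and find that Kingman's coalescent lies just on the negative side of a transition (Theorem \ref{thm:coalescent}).

The main device is to list closely related species in a fixed order and to record where each state first appears.
By Gaussian concentration, this position measures the distance from a hidden liability to the threshold.
The argument is related to two classical facts: the oscillation of a Gaussian process at a point is not random \citep{ito1968}, and a large Gaussian sample approximates an ellipsoid \citep{goodman1988}.

\section{Settings}

Following \citet{ho2022}, we work with a known sequence of nested trees $\tree_n$ with a common root and positive edge lengths.
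The leaves of $\tree_n$ are the species $1,\dots,n$.
Let $t_{ij}$ be the distance from the root to the most recent common ancestor of $i$ and $j$, let $t_i=t_{ii}$, and let $d_{ij}=t_i+t_j-2t_{ij}$ be the distance between $i$ and $j$.
The heights are bounded if $\sup_i t_i<\infty$.
We write $\tree_n(s)$ for $\tree_n$ cut at distance $s$ from the root.
The \emph{big bang condition} says that, for each $s>0$, the number of leaves of $\tree_n(s)$ tends to infinity.

An estimator is \emph{consistent} if it converges in probability to its target for every value of the parameters.
We build estimators in stages, each of which uses a fixed finite set of species.
At sample size $n$, one uses the last stage available.
Two distributions are \emph{equivalent} if they have the same null sets.
If two parameter values give equivalent distributions to the infinite sequence of observations, then no estimator converges in probability to different constants under the two.

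\paragraph{Threshold model}
Let $B$ be a standard BM on the union of the trees, started from $0$ at the root, so that $\cov(B_i,B_j)=t_{ij}$.
The liability of species $i$ is $Z_i=\mu+B_i$, and we observe $Y_i=\sign(Z_i)$, with $\sign(0)=1$.
The variance of the BM is set to one because the signs depend only on the ratio of $\mu$ to its standard deviation.
We call $\mu\in\R$ the \emph{ancestral liability} and denote the distribution of $(Y_i)_{i\ge1}$ by $P_\mu$.

\paragraph{Two traits}
Let $W=(B,B')$, where $B'$ is an independent copy of $B$.
Take unit vectors $u_1,u_2\in\R^2$ with $\langle u_1,u_2\rangle=r\in(-1,1)$, and set
\[
Z_{i,b}=\mu_b+\langle u_b,W_i\rangle,\qquad Y_{i,b}=\sign(Z_{i,b}),\qquad b=1,2.
\]
Then $\cov(Z_i,Z_j)=t_{ij}\mb R$, where $\mb R$ is the $2\times2$ correlation matrix with off-diagonal entry $r$.
Both $\mu\in\R^2$ and $r$ are unknown, and the distribution of the observations is $P_{\mu,r}$.

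\paragraph{Expected maxima}
Our conditions use the following quantities, which depend only on the trees.

\begin{mydef}[Reach]
The reach of a set $A\subset\N$ of species is $M(A)=E\sup_{i\in A}B_i\in[0,\infty]$, with $M(\emptyset)=0$.
The reach at the root is
\[
\alpha=\lim_{k\to\infty}M(L_k),\qquad\text{where}\quad L_k=\{i>k:\ t_{ij}<1/k\ \text{ for all } j\le k\}.
\]
\end{mydef}

Thus $L_k$ consists of the species that leave $\tree_k$ within time $1/k$ of the root.
These sets decrease, so the limit exists.
The big bang condition holds if and only if every $L_k$ is nonempty.
Indeed, the leaves of $\tree_n(s)$ are the classes of the relation ``$i=j$ or $t_{ij}\ge s$''.
If there are infinitely many classes for $s=1/k$, then one of them avoids $1,\dots,k$ and lies in $L_k$.
Conversely, a sequence with $i_{m+1}\in L_{i_m}$ satisfies $t_{i_li_{m+1}}<1/m$ for $l\le m$, so it meets infinitely many classes for every $s$.

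Subtracting the same centred random variable from every $B_i$ does not change $M(A)$.
A finite union of sets of finite reach has finite reach.
Moreover, for $i\in A$,
\begin{equation}
M(A\cup\{j\})\le M(A)+E|B_j-B_i|\le M(A)+\sqrt{d_{ij}}.
\label{eq:step}
\end{equation}
We need two standard results.
The first is stated for finite families by its source and extends to countable ones by monotone convergence and Fatou's lemma.
The second is the Cameron--Martin theorem.

\begin{lemma}[\citet{boucheron2013}, Theorem 5.8]
\label{lem:var}
If $(X_i)$ is a countable centred Gaussian family with $\var(X_i)\le v$ and $E\sup_iX_i<\infty$, then $\var(\sup_iX_i)\le v$.
\end{lemma}

\begin{lemma}[\citet{janson1997}, Chapter 14]
\label{lem:CM}
If $\zeta$ and $(B_i)$ are jointly Gaussian and centred, then $(B_i+E[\zeta B_i])_{i\ge1}$ and $(B_i)_{i\ge1}$ have equivalent distributions.
\end{lemma}

\section{Necessary and sufficient conditions for consistency}

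Our first result describes how much of the ancestral liability survives thresholding.

\begin{thm}
\label{thm:liability}
Consider one threshold trait on nested trees with bounded heights.
\begin{itemize}
\item The clipped liability $\max\{-\alpha,\min\{\alpha,\mu\}\}$ has a consistent estimator.
\item If $\mu,\mu'>\alpha$, or if $\mu,\mu'<-\alpha$, then $P_\mu$ and $P_{\mu'}$ are equivalent.
\end{itemize}
In particular, the ancestral liability has a consistent estimator if and only if $\alpha=\infty$.
\end{thm}

Every value of $\alpha$ is compatible with the big bang condition.
Take a star tree with bounded edge lengths such that $t_i\log i\to c\in[0,\infty]$.
The Borel--Cantelli lemmas give $\limsup_iB_i=\sqrt{2c}$, and a union bound gives $M(\N)<\infty$ when $c<\infty$.
Hence $\alpha=\sqrt{2c}$.
For instance, if $t_i=1/i$, then $\mb 1^\top\mb V_n^{-1}\mb 1=n(n+1)/2$, yet all positive values of $\mu$ give equivalent distributions.
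This phenomenon requires species close to the root.
When $\inf_it_i>0$, the proof below shows that $\alpha=\infty$ is the same as the big bang condition.

The second result needs no assumption on the heights.

\begin{thm}
\label{thm:correlation}
For two threshold traits on any sequence of nested trees, the following are equivalent.
\begin{itemize}
\item[(i)] The correlation $r$ has a consistent estimator.
\item[(ii)] $M(\N)=\infty$, that is, $E\max_{i\le n}B_i\to\infty$.
\item[(iii)] For every $\mu$, the probability that the first trait is constant on the species $1,\dots,n$ tends to $0$.
\end{itemize}
\end{thm}

The big bang condition is not sufficient here, as the star with $t_i=1/i$ shows.
It is not necessary either: a star with unit edges, joined to the root by a single edge, has infinite reach.

\begin{remark}
Both conditions can be written without reference to the BM.
By the majorizing measure theorem \citep{talagrand1987}, $M(A)$ lies between two universal constant multiples of
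\[
\inf_{\nu}\ \sup_{i\in A}\int_0^\infty\sqrt{-\log\nu\{j\in A:d_{ij}\le x^2\}}\;dx,
\]
where $\nu$ ranges over the probability measures on $A$.
\end{remark}

The proofs are organized as follows.
We first give two ways of reading liabilities from binary data.
Frequencies of states are enough when the tree contains an approximate star (Lemma \ref{lem:frequency}).
First appearances of states take over when it contains arbitrarily small sets of substantial reach (Lemma \ref{lem:first}).
We then show, for each theorem, that one of the two methods applies whenever estimation is possible.

\subsection{Reading liabilities from binary data}

The first lemma adapts the idea of averaging over weakly dependent species \citep{fan2018,ho2022}.
Let $\Phi$ be the standard normal distribution function and $\Phi_2(\cdot,\cdot;r)$ that of $\mc N(0,\mb R)$.
For species $i_1,\dots,i_m$, let $\hat p_b$ be the fraction with state $1$ in trait $b$, and $\hat p_{12}$ the fraction with state $1$ in both traits.
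The classical \emph{tetrachoric estimator} is the solution $\hat r$ of
\[
\Phi_2\big(\Phi^{-1}(\hat p_1),\Phi^{-1}(\hat p_2);\hat r\big)=\hat p_{12},
\]
taken to be $0$ if there is none.

\begin{lemma}
\label{lem:frequency}
Suppose that distinct species $i_1,i_2,\dots$ and constants $\lambda_m>0$ satisfy
\[
\lambda_m\mu\to a\in\R^2,\qquad \lambda_m^2t_{i_m}\to t<\infty,\qquad \lambda_l\lambda_mt_{i_li_m}\to s<t
\]
as $l,m\to\infty$ with $l\ne m$.
Then there is a random vector $\theta\in\R^2$, equal to $a/\sqrt t$ if $s=0$, such that $\hat p_b\to\Phi(\theta_b)$ in probability.
Furthermore, the tetrachoric estimator converges in probability to $r$.
\end{lemma}

\begin{proof}
Put $X_m=\lambda_m(Z_{i_m}-\mu)$ and let $\overline X_m$ be the average of $X_1,\dots,X_m$.
The covariances of the $X_m$ are bounded, so $\cov(\overline X_l,\overline X_m)\to s\mb R$ as $l,m\to\infty$.
Hence $\overline X_m$ converges in $L^2$ to a vector $X$ with $\var(X)=s\mb R$ and $\cov(X_m,X)\to s\mb R$.

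Let $\eta_m=\lambda_mZ_{i_m}-a-X$.
As $l,m\to\infty$ with $l\ne m$, the Gaussian pair $(\eta_l,\eta_m)$ converges in distribution to two independent $\mc N(0,(t-s)\mb R)$ vectors.
By Chebyshev's inequality, the fraction of $\eta_1,\dots,\eta_m$ in a fixed set $[x_1,\infty)\times[x_2,\infty)$ converges in probability to its probability under this normal distribution.
The limit is continuous in $(x_1,x_2)$, so by monotonicity the convergence is uniform over $x_1,x_2\in[-\infty,\infty)$.
We may therefore take $x=-a-X$.
With $\theta=(a+X)/\sqrt{t-s}$, this gives $\hat p_b\to\Phi(\theta_b)$ and $\hat p_{12}\to\Phi_2(\theta_1,\theta_2;r)$.

The derivative of $\Phi_2$ in $r$ is the bivariate normal density \citep{plackett1954}, which is positive.
So $\hat r$ is a continuous function of the three fractions near their limit, where it equals $r$.
\end{proof}

For the second method, let $\beta\in(0,\infty]$ and let $S_1\supset S_2\supset\cdots$ be sets of species with
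\begin{equation}
\sup_{i,j\in S_k}d_{ij}\le4^{-k}\qquad\text{and}\qquad M(S_k)\ge\beta.
\label{eq:shrink}
\end{equation}
There is then a centred Gaussian vector $\Xi$ such that $W_{i_k}\to\Xi$ in $L^2$ for any choice of $i_k\in S_k$.
Give each $i\in S_k$ the \emph{mark}
\[
g_k(i)=M(\{j\in S_k:j\le i\}).
\]
The marks start at $0$ and, by \eqref{eq:step}, increase in steps of at most $2^{-k}$.
Fix a finite initial segment $F_k$ of $S_k$ with $M(F_k)\ge\min\{\beta,k\}-1/k$.
For a region $\mc C\subset\R^2$, define
\[
\hat D_k(\mc C)=\min\big(\{\beta,k\}\cup\{g_k(i):i\in F_k,\ W_i\in\mc C\}\big).
\]
Apart from the truncation, this is the mark of the first species that falls in $\mc C$.

\begin{lemma}
\label{lem:first}
Let $\mc C$ be a nonempty set contained in the closure of its interior.
Then, almost surely, $\hat D_k(\mc C)\to\min\{\beta,\dist(\Xi,\mc C)\}$.
\end{lemma}

\begin{proof}
Fix $x\in(0,\beta)$, and let $F_k(x)$ be the shortest initial segment of $S_k$ with reach at least $x$.
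Then $x\le M(F_k(x))\le x+2^{-k}$, and $F_k(x)\subset F_k$ for large $k$.

Put $U_i=W_i-\Xi$ and fix an orthonormal basis $e,e^\perp$.
The families $(\langle e,U_i\rangle)_i$ and $(\langle e^\perp,U_i\rangle)_i$ are independent.
Each is distributed as $(B_i-\Xi_1)_i$, whose variances on $S_k$ are at most $4^{-k}$.
Let $J_k$ be the species that maximizes $\langle e,U_i\rangle$ over $F_k(x)$.
The variable $\langle e,U_{J_k}\rangle$ has mean $M(F_k(x))$ and, by Lemma \ref{lem:var}, variance at most $4^{-k}$.
Since $J_k$ is independent of the second family, $E\langle e^\perp,U_{J_k}\rangle^2\le4^{-k}$.
Therefore
\[
E|U_{J_k}-xe|^2\le3\cdot4^{-k},
\]
and $U_{J_k}\to xe$ almost surely.

Consider an outcome for which this convergence holds for every rational $x\in(0,\beta)$ and every $e$ in a countable dense set of directions.
For each such pair, $\max_{i\in F_k(x)}\langle e,U_i\rangle\to x$.
Using finer and finer finite sets of directions, we obtain
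\[
\limsup_{k\to\infty}\ \max_{i\in F_k(x)}|U_i|\le x.
\]

Let $D=\dist(\Xi,\mc C)$.
If $0<x<\min\{\beta,D\}$ is rational, then for large $k$ no species of $F_k(x)$ falls in $\mc C$.
All later species have marks at least $x$, so $\liminf_k\hat D_k(\mc C)\ge x$.
This proves the lower bound.
The upper bound is immediate if $D\ge\beta$.
If $D<\beta$, the interior of $\mc C$ contains points $\Xi+xe$, with $(x,e)$ in our countable set and $x$ arbitrarily close to $D$.
For such a point, $W_{J_k}\in\mc C$ for large $k$, so $\hat D_k(\mc C)\le x+2^{-k}$.
\end{proof}

\subsection{The ancestral liability}

\begin{proof}[Proof of Theorem \ref{thm:liability}]
Let $v=\lim_k\sup_{i\in L_k}t_i$, with $v=0$ if some $L_k$ is empty.
It is finite because the heights are bounded.

Suppose first that $v>0$.
Choose $i_{m+1}\in L_{i_m}$ in such a way that $t_{i_m}\to v$.
Lemma \ref{lem:frequency} applies with $\lambda_m=1$ and $s=0$, so $\sqrt v\,\Phi^{-1}(\hat p_1)$ is consistent for $\mu$.
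Moreover, the limit of $\hat p_1$ is positive for every $\mu$, which implies $\limsup_mB_{i_m}=\infty$ almost surely.
Each $L_k$ contains all but finitely many of the $i_m$.
Hence $\alpha=\infty$, and the theorem holds in this case.

From now on, let $v=0$.
The first statement is trivial if $\alpha=0$.
If $\alpha>0$, a subsequence of $(L_k)$ satisfies \eqref{eq:shrink} with $\beta=\alpha$, and $\Xi=0$.
Let $\mc C_+=\{w:\mu+w_1\ge0\}$ and let $\mc C_-$ be its complement.
Since $W_i\in\mc C_\pm$ exactly when $Y_i=\pm1$, the quantity
\[
\hat\mu_k=\hat D_k(\mc C_-)-\hat D_k(\mc C_+)
\]
is a function of the data.
We have $\dist(0,\mc C_-)=\max\{\mu,0\}$ and $\dist(0,\mc C_+)=\max\{-\mu,0\}$.
By Lemma \ref{lem:first}, $\hat\mu_k$ converges to the clipped liability.

For the second statement, by symmetry we may take $\mu,\mu'>\alpha$.
Since $v=0$ and $\alpha<\infty$, Lemma \ref{lem:var} applied to $(-B_i)_{i\in L_k}$ shows that the events
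\[
\Omega_k=\big\{B_i>-\min\{\mu,\mu'\}\ \text{ for all } i\in L_k\big\}
\]
have probability tending to $1$.
Fix $k$ and put $s=\min\{1/k,t_1,\dots,t_k\}$.
Let $\zeta$ be the sum of the increments of $B$ along the edges of the finite tree $\tree_k(s)$, divided by $s$.
Then $f_i=E[\zeta B_i]$ is $1/s$ times the length of the part of $\tree_k(s)$ that lies on the path from the root to $i$.
Consequently $0\le f_i\le1$ for all $i$, and $f_i=1$ for $i\notin L_k$.
Define
\[
Z'_i=\mu'+B_i+(\mu-\mu')f_i.
\]
By Lemma \ref{lem:CM}, the distribution of $(\sign Z'_i)_{i\ge1}$ is equivalent to $P_{\mu'}$.
For $i\notin L_k$ we have $Z'_i=\mu+B_i$.
For $i\in L_k$, both $Z'_i$ and $\mu+B_i$ are positive on $\Omega_k$.
So the two sequences have the same signs on $\Omega_k$.
It follows that a set with $P_{\mu'}$-probability $0$ has $P_\mu$-probability at most $1-P(\Omega_k)$ for every $k$, and hence $0$.
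Exchanging $\mu$ and $\mu'$ completes the proof.
\end{proof}

\subsection{The correlation between two traits}

The four joint states $y\in\{-1,1\}^2$ correspond to four cones
\[
\mc C_y=\{w\in\R^2:\sign(\mu_b+\langle u_b,w\rangle)=y_b\ \text{ for } b=1,2\}.
\]
Their common apex $o$ is given by $\langle u_b,o\rangle=-\mu_b$.
The next lemma recovers $r$ from the distances between these cones and a single unknown point.

\begin{lemma}
\label{lem:cones}
Let $w\ne o$ and $D_y=\dist(w,\mc C_y)$.
Then $D^*=\max_yD_y$ is positive.
Put
\[
\gamma_b=\frac1{D^*}\Big(\min_{y:\,y_b=-1}D_y-\min_{y:\,y_b=1}D_y\Big).
\]
For every $y$ with $D_y=D^*$,
\begin{equation}
r=\gamma_1\gamma_2-y_1y_2\sqrt{(1-\gamma_1^2)(1-\gamma_2^2)}.
\label{eq:r}
\end{equation}
\end{lemma}

\begin{proof}
Let $z=w-o$ and $e=z/|z|$.
We have $D_y\le|z|$, with equality exactly when the apex is the point of the closed cone nearest to $w$.
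This happens if and only if $z$ lies in the polar cone, that is,
\begin{equation}
-e=\omega_1y_1u_1+\omega_2y_2u_2\qquad\text{for some }\omega_1,\omega_2\ge0.
\label{eq:polar}
\end{equation}
Since $u_1,u_2$ form a basis, \eqref{eq:polar} holds for some $y$, and so $D^*=|z|$.
The difference of minima in the definition of $\gamma_b$ is the signed distance $\langle u_b,z\rangle$ from $w$ to the threshold line of trait $b$.
Thus $u_b=\gamma_be+\gamma'_be^\perp$ with $|\gamma'_b|=\sqrt{1-\gamma_b^2}$, and $r=\gamma_1\gamma_2+\gamma'_1\gamma'_2$.
If $D_y=D^*$, the $e^\perp$ component of \eqref{eq:polar} reads $\omega_1y_1\gamma'_1+\omega_2y_2\gamma'_2=0$.
As $\omega_1,\omega_2$ are not both zero, $y_1y_2\gamma'_1\gamma'_2\le0$, which gives \eqref{eq:r}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:correlation}]
Suppose that $M(\N)<\infty$.
By symmetry, $\sup_i|W_i|<\infty$ almost surely, so there is $c$ with $P(\sup_i|W_i|<c)>1/2$.
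For $\mu=(c,c)$ and any $r$, with probability more than $1/2$ every species has state $(1,1)$.
On this event an estimator is a fixed sequence of numbers, which cannot converge to two values of $r$.
Hence (i) and (iii) both fail.

Now suppose that $M(\N)=\infty$.
We prove (i) in three cases, which are determined by the trees.

\emph{Case 1: the heights are unbounded.}
Choose species with $t_{i_m}\ge m\,t_{i_{m-1}}$ for $m\ge2$, and let $\lambda_m=t_{i_m}^{-1/2}$.
For $l<m$ we have $t_{i_li_m}\le t_{i_l}$, so $\lambda_l\lambda_mt_{i_li_m}\le m^{-1/2}$.
Lemma \ref{lem:frequency} applies with $a=0$, $s=0$ and $t=1$.

\emph{Case 2: the heights are bounded, but the metric space $(\N,d)$ is not totally bounded.}
There are infinitely many species at mutual distances at least some $\epsilon>0$.
By Ramsey's theorem, every infinite set of species has an infinite subset on which the $t_{ij}$, $i\ne j$, lie in an interval of any prescribed positive length.
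A diagonal argument gives a sequence with $t_{i_m}\to t$ and $t_{i_li_m}\to s$.
Since $2(t-s)\ge\epsilon$, Lemma \ref{lem:frequency} applies with $\lambda_m=1$.

\emph{Case 3: $(\N,d)$ is totally bounded.}
A set of infinite reach can be split into finitely many sets of arbitrarily small diameter, and one of these has infinite reach.
So there are sets $S_k$ satisfying \eqref{eq:shrink} with $\beta=\infty$.
The four quantities $\hat D_k(\mc C_y)$ are functions of the data, and by Lemma \ref{lem:first} they converge to $D_y=\dist(\Xi,\mc C_y)$.
Define $\hat r_k$ by substituting them into \eqref{eq:r}, with $y$ chosen to maximize $\hat D_k(\mc C_y)$, and let $\hat r_k=0$ if all four vanish.
For large $k$, the chosen $y$ also maximizes $D_y$.
By Lemma \ref{lem:cones}, $\hat r_k\to r$ almost surely on the event $\Xi\ne o$.

The vector $\Xi$ has distribution $\mc N(0,\tau\mb I)$, where $\tau\ge0$ is known from the trees.
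Thus $\Xi\ne o$ almost surely unless $\tau=0$ and $\mu=0$.
If $\tau=0$, then $\inf_it_i=0$, and we also choose species with $t_{i_m}\le t_{i_{m-1}}/m$ for $m\ge2$.
When $\mu=0$, Lemma \ref{lem:frequency} applies to them with $\lambda_m=t_{i_m}^{-1/2}$, as in Case 1.
Then $\hat p_1,\hat p_2\to1/2$ and the tetrachoric estimator converges to $r$.
When $\mu_b\ne0$, we have $P(Y_{i_m,b}=\sign\mu_b)\to1$, so $\hat p_b$ tends to $0$ or $1$.
We obtain a consistent estimator by using the tetrachoric estimator when $\hat p_1,\hat p_2\in[1/4,3/4]$, and $\hat r_k$ otherwise.

It remains to prove (iii).
In Case 1, it follows from $\hat p_1\to1/2$.
In the other cases, Lemma \ref{lem:var} bounds the variance of $\max_{i\le n}B_i$ while its mean diverges.
So the maximum tends to $+\infty$ in probability, and by symmetry the minimum tends to $-\infty$.
\end{proof}

\section{Coalescent trees}

In this section the trees are ultrametric, with $t_i=H$ for all $i$.
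Let $h_{ij}=H-t_{ij}$ be the age of the most recent common ancestor of $i$ and $j$.
For $0<\delta<H$, a \emph{$\delta$-clade} is a class $A$ of the equivalence relation $h_{ij}\le\delta$.
Its members share an ancestor $v_A$ of age $\delta$.
Let $N(\delta)$ be the number of $\delta$-clades, which we assume to be finite for each $\delta$.
The paths from the root to the points $v_A$ end in disjoint segments, so the liabilities $(Z_{v_A})_A$ have an everywhere positive joint density on $\R^{2N(\delta)}$.

The inequalities of Sudakov and Dudley \citep[see][]{ledoux1991} give
\begin{equation}
c_1\sup_\delta\sqrt{\delta\log N(\delta)}\ \le\ M(\N)\ \le\ c_2\int_0^H\sqrt{\frac{\log N(\delta)}{\delta}}\,d\delta
\label{eq:dudley}
\end{equation}
with universal positive constants.
If $\log N(\delta)$ is of order $\delta^{-q}$, then by Theorem \ref{thm:correlation} the correlation has a consistent estimator for $q>1$ and has none for $q<1$.
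Polynomial growth of $N(\delta)$ is far from enough.

One may object that nobody would estimate a correlation from a trait that does not vary.
We therefore allow the method to set aside unfavourable data sets.

\begin{mydef}[Conditional consistency]
An estimator $\hat r_n$ is conditionally consistent if there are events $\mc E_n$, determined by the states of the first $n$ species, such that for all $(\mu,r)$ and all $\epsilon>0$,
\[
\liminf_{n\to\infty}P_{\mu,r}(\mc E_n)>0\qquad\text{and}\qquad P_{\mu,r}(|\hat r_n-r|>\epsilon\mid\mc E_n)\to0.
\]
\end{mydef}

Let $\mc K$ be the completion of $\N$ in the metric $h$.

\begin{thm}
\label{thm:coalescent}
Consider two threshold traits on nested ultrametric trees as above.
\begin{itemize}
\item[(a)] If $\sup_\delta\delta N(\delta)<\infty$, then all the distributions $P_{\mu,r}$ are equivalent, and no estimator of $r$ is conditionally consistent.
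\item[(b)] If some probability measure $\nu$ on $\mc K$ satisfies $\iint h(x,y)^{-1}\,d\nu(x)\,d\nu(y)<\infty$, then there is a conditionally consistent estimator of $r$.
\end{itemize}
\end{thm}

To apply this to a coalescent, root it at the most recent common ancestor of the whole infinite population, and let $\tree_n$ be spanned by this root and the first $n$ individuals.

\begin{cor}
For almost every Kingman coalescent tree, the correlation has no conditionally consistent estimator.
For almost every Beta$(2-q,q)$ coalescent tree with $1<q<2$, it has a conditionally consistent estimator but no consistent one.
\end{cor}

\begin{proof}
For Kingman's coalescent, $\delta N(\delta)\to2$ almost surely \citep[Section 4.2]{aldous1999}.
For the beta coalescent, almost surely $\delta^{1/(q-1)}N(\delta)$ has a finite limit and $\mc K$ has Hausdorff dimension $1/(q-1)>1$ \citep[Theorems 1.1 and 1.7]{berestycki2008}.
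The first fact and \eqref{eq:dudley} give $M(\N)<\infty$.
By the second fact and Frostman's lemma \citep[Chapter 8]{mattila1995}, there are $s>1$ and a probability measure on $\mc K$ that gives mass $O(\delta^s)$ to every ball of radius $\delta$.
This measure satisfies (b).
\end{proof}

Call a clade \emph{mixed} if each of the two traits takes both values on it.
Under the assumption of (a), a first moment bound only shows that the expected number of mixed $\delta$-clades stays bounded.
The next lemma shows that they disappear altogether.
It is an analogue, for a fixed tree, of the fact that planar super-Brownian motion has support of zero area \citep{perkins1989}.

\begin{lemma}
\label{lem:mixed}
If $K=\sup_\delta\delta N(\delta)<\infty$, then almost surely there is $\delta>0$ such that no $\delta$-clade is mixed.
\end{lemma}

\begin{proof}
Let $\delta\le H/2$.
For a $\delta$-clade $A$, let $N_A(\delta')$ be the number of $\delta'$-clades that it contains, and put
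\[
\Lambda_A=\sum_{j\ge0}4^{-j}N_A(2^{-j}\delta)\ge1,\qquad O_A=\sup_{i\in A}|W_i-W_{v_A}|.
\]
Then $\sum_A\Lambda_A\le2K/\delta$.
Split the path from $v_A$ to each species at the ages $2^{-j}\delta$.
At step $j\ge1$ there are at most $4^j\Lambda_A$ distinct increments of $W$, each with distribution $\mc N(0,2^{-j}\delta\mb I)$.
The largest of their norms has second moment at most a constant times $2^{-j}\delta\log(e4^j\Lambda_A)$.
By Minkowski's inequality, for a universal constant $c_0$,
\begin{equation}
E\,O_A^2\le c_0\,\delta\log(e\Lambda_A).
\label{eq:osc}
\end{equation}

Let $\mc F_\delta$ be generated by the process $W$ up to distance $H-\delta$ from the root, and let $q_A=P(A\text{ is mixed}\mid\mc F_\delta)$.
If $A$ is mixed, then $|Z_{v_A,b}|\le O_A$ for $b=1,2$.
The vector $Z_{v_A}$ is independent of $O_A$ and has density at most $1/(\pi H\sqrt{1-r^2})$.
Hence, for a constant $c$ depending only on $H$ and $r$,
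\begin{equation}
E\,q_A\le c\,\delta\log(e\Lambda_A).
\label{eq:q}
\end{equation}

Next, we claim that for each $\ell\ge1$ there is $\eta_\ell>0$, independent of $\delta$, such that $q_A\le1-\eta_\ell$ whenever $\Lambda_A\le\ell$.
By symmetry, assume $Z_{v_A,1}\ge0$.
The clade $A$ contains at most $4\ell$ clades $A'$ of level $\delta/2$, and each has $\Lambda_{A'}\le4\ell$.
By \eqref{eq:osc}, there is $x=x(\ell)$ such that $P(O_{A'}<x\sqrt\delta)\ge1/2$.
The increments $Z_{v_{A'},1}-Z_{v_A,1}$ have variance $\delta/2$ and nonnegative correlations.
By Slepian's inequality \citep[see][]{ledoux1991}, they all exceed $x\sqrt\delta$ with probability at least $\Phi(-x\sqrt2)^{4\ell}$.
The $O_{A'}$ are independent of each other, of these increments and of $\mc F_\delta$.
So the first trait is constant on $A$ with conditional probability at least $\eta_\ell=(\Phi(-x\sqrt2)/2)^{4\ell}$, which proves the claim.

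Let $Q_1$ be the sum of $q_A$ over the clades with $\Lambda_A\le\ell$, and $Q_2$ the sum over the others.
The function $\log(ex)/x$ decreases on $[1,\infty)$, so \eqref{eq:q} gives
\[
E\,Q_1\le2cK,\qquad E\,Q_2\le2cK\,\frac{\log(e\ell)}{\ell}.
\]
Let $G$ be the event in the lemma.
The clades are conditionally independent given $\mc F_\delta$, and $1-q\ge\exp(-q/\eta_\ell)$ for $0\le q\le1-\eta_\ell$.
Thus, when $Q_1\le\ell$ and $Q_2\le1/2$,
\[
P(G\mid\mc F_\delta)\ge\prod_A(1-q_A)\ge\tfrac12\exp(-\ell/\eta_\ell).
\]
Now let $\delta=2^{-k}\to0$.
By continuity of $W$ along each lineage, $G$ is measurable with respect to the $\sigma$-field generated by all the $\mc F_\delta$.
L\'evy's zero--one law shows that $P(G\mid\mc F_\delta)\to0$ almost surely on $G^c$.
By Fatou's lemma and Markov's inequality,
\[
P(G^c)\le\liminf_{k\to\infty}P(Q_1>\ell\ \text{ or }\ Q_2>1/2)\le2cK\,\frac{1+2\log(e\ell)}{\ell}.
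\]
Letting $\ell\to\infty$ gives $P(G^c)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coalescent}(a)]
Fix $\delta=2^{-k}<H$.
For each $\delta$-clade $A$, select one trait and one sign, and let $\mc E$ be the event that in every clade the selected trait has the selected sign throughout.
Subclades of a clade that is not mixed are not mixed.
By Lemma \ref{lem:mixed}, the countably many events of this form therefore cover a set of probability one under every $P_{\mu,r}$.
It is enough to show that the null sets contained in each $\mc E$ do not depend on $(\mu,r)$.

Let $X$ record, for each species, the liability of the trait that was \emph{not} selected in its clade.
It is a fixed function of two independent objects.
One is the vector of unselected liabilities at the points $v_A$, which has a positive density on $\R^{N(\delta)}$.
The other is the collection of subsequent increments of these liabilities, which are independent standard BMs on the clades whatever the parameters.
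So the distributions of $X$ under different parameters are equivalent.

Furthermore, $P(\mc E\mid X)>0$ almost surely.
To see this, condition on the unselected liabilities at the points $v_A$ and on all increments of $W$ below these points.
This determines $X$ and the variables $O_A$, which are finite by \eqref{eq:osc}.
The selected liabilities at the points $v_A$ still have a positive joint density.
The event $\mc E$ occurs as soon as each of them has the selected sign and exceeds $O_A$ in absolute value.

On $\mc E$, the observations equal $\phi(X)$ for a map $\phi$ that does not involve the parameters.
For any measurable set $\mc S$ of observations,
\[
P_{\mu,r}(\mc S\cap\mc E)=E\big[\mb 1\{\phi(X)\in\mc S\}\,P(\mc E\mid X)\big].
\]
This vanishes exactly when $P(\phi(X)\in\mc S)=0$, a property that does not depend on $(\mu,r)$.
Hence all the $P_{\mu,r}$ are equivalent.

Finally, suppose that $\hat r_n$ is conditionally consistent, and take $r\ne r'$ and $\epsilon=|r-r'|/3$.
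The probability of $\mc E_n\cap\{|\hat r_n-r'|>\epsilon\}$ tends to $0$ under $P_{\mu,r'}$, and by equivalence under $P_{\mu,r}$.
So does the $P_{\mu,r}$-probability of $\mc E_n\cap\{|\hat r_n-r|>\epsilon\}$.
These two events cover $\mc E_n$, which contradicts $\liminf_nP_{\mu,r}(\mc E_n)>0$.
\end{proof}

For (b), we use a weighted form of the pairwise comparisons of \citet{read1995}.

\begin{proof}[Proof of Theorem \ref{thm:coalescent}(b)]
The closures of the $\delta$-clades partition $\mc K$.
Write $\nu(A)$ for the mass of the closure of $A$, and keep only the clades with $\nu(A)>0$.
Since $\nu$ has no atoms, each of them contains at least two species.
Choose $i,j\in A$ for which $h_{ij}$ takes its largest value $h_A\le\delta$.
This value is attained because $N(\cdot)$ is finite.
Let $I_A^\pm$ be the indicator that $i$ and $j$ differ in both traits and $Y_{i,1}Y_{i,2}=\pm1$.
Define
\[
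T^\pm=\sum_A\frac{\nu(A)}{h_A}\,I_A^\pm,\qquad T=T^++T^-.
\]

Let $\overline Z_A=(Z_i+Z_j)/2$ and $\Delta_A=Z_i-Z_j$.
Since $t_i=t_j$, and $t_{il}=t_{jl}$ for $l\notin A$, the differences $\Delta_A\sim\mc N(0,2h_A\mb R)$ are independent of each other and of all the midpoints.
Up to a null event, $I_A^\pm=1$ means that $\pm\Delta_{A,1}\Delta_{A,2}>0$ and that $\overline Z_A$ lies in the rectangle with centre $0$ and sides $|\Delta_{A,1}|$, $|\Delta_{A,2}|$.
The expected area of this rectangle on the required sign event is $\kappa^\pm h_A$, where
\[
\kappa^\pm=2E\max\{\pm G_1G_2,0\},\qquad (G_1,G_2)\sim\mc N(0,\mb R).
\]
The standard formula for $E|G_1G_2|$ gives
\[
\kappa^+-\kappa^-=2r,\qquad \kappa^++\kappa^-=\frac4\pi\big(\sqrt{1-r^2}+r\arcsin r\big).
\]
As $\overline Z_A\sim\mc N(\mu,(H-h_A/2)\mb R)$, dominated convergence shows that $E\,T^\pm\to\kappa^\pm p$ when $\delta\to0$, where $p$ is the density of $\mc N(\mu,H\mb R)$ at $0$.

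We next compute second moments.
Below, $c$ denotes constants that depend only on $H$ and $r$.
The terms that involve the same clade twice contribute at most
\[
c\sum_A\frac{\nu(A)^2}{h_A}\le c\iint_{h(x,y)\le\delta}\frac{d\nu(x)\,d\nu(y)}{h(x,y)}\to0.
\]
Now fix $x,y\in\mc K$ at distance $h>\delta$, lying in the closures of $A$ and $A'$.
The pair $(\overline Z_A,\overline Z_{A'})$ has covariance $\Sigma\otimes\mb R$, where
\[
\Sigma=\begin{pmatrix}H-h_A/2&H-h\\H-h&H-h_{A'}/2\end{pmatrix},\qquad \det\Sigma\ge(H-h/2)^2-(H-h)^2\ge\frac{hH}4.
\]
Its density is at most $c/h$.
As $\delta\to0$, this density converges locally uniformly to a continuous density, whose value at $0$ we call $p_{xy}$.
For signs $a,b$, the ratio $E[I_A^aI_{A'}^b]/(h_Ah_{A'})$ is therefore at most $c/h$ and tends to $\kappa^a\kappa^bp_{xy}$.
By dominated convergence,
\[
E[T^aT^b]\to\kappa^a\kappa^b\iint p_{xy}\,d\nu(x)\,d\nu(y)<\infty.
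\]
It follows that $\kappa^-T^+-\kappa^+T^-\to0$ in $L^2$, or equivalently
\begin{equation}
T^+-T^--\psi(r)\,T\to0\ \text{ in }L^2,\qquad \psi(r)=\frac{\pi r}{2(\sqrt{1-r^2}+r\arcsin r)}.
\label{eq:psi}
\end{equation}
Differentiation shows that $\psi$ is an increasing homeomorphism of $[-1,1]$.

On the event $\mc E=\{T\ge1/(\pi^2H)\}$, set $\hat r=\psi^{-1}((T^+-T^-)/T)$.
By \eqref{eq:psi}, the probability of $\mc E\cap\{|\hat r-r|>\epsilon\}$ tends to $0$ along $\delta=2^{-k}$.
When $\mu=0$, we have $p=1/(2\pi H\sqrt{1-r^2})$, so $\lim E\,T\ge2/(\pi^2H)$.
Since $E\,T^2$ is bounded, the Paley--Zygmund inequality gives $\liminf P_{0,r}(\mc E)>0$.
For general $\mu$, the distributions $P_{\mu,r}$ and $P_{0,r}$ are equivalent, because $\mu$ enters only through the positive joint density of the liabilities at age $H/2$.
Hence $\liminf P_{\mu,r}(\mc E)>0$ as well.
\end{proof}

\section{Conclusion and Discussion}

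For the ancestral state, the threshold model obeys the same criterion as the BM model and discrete models \citep{ho2022}.
We have shown that this agreement ends once we ask about the liabilities.
The ancestral liability has a consistent estimator exactly when the reach at the root is infinite, and the correlation has one exactly when the reach of the whole tree is infinite.
Both conditions express the same requirement: the data say little about a liability unless some species cross the threshold.

The contrast is strongest for the correlation.
If the liabilities were observed, independent contrasts would estimate it consistently on every sequence of trees \citep{felsenstein1985}.
With binary data on Kingman's coalescent, even the complete infinite sample almost surely fails to determine it.
This remains so after conditioning on both traits being variable, since equivalence is preserved by conditioning on an event of positive probability.

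Several questions remain.
Theorem \ref{thm:liability} does not decide whether the boundary value $\mu=\alpha$ can be distinguished from larger values.
The two conditions of Theorem \ref{thm:coalescent} meet at dimension one but are not complementary, so we do not have an exact criterion for conditional consistency.
Finally, our estimators were designed to work on every tree where consistency is possible.
We have not studied their rates of convergence, or whether likelihood methods succeed under the same conditions.

\end{document}
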